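\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Oz}{O_{\zeta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Beam Scheduling with Convex Holding Costs and\\ Four or More Beams Is EXP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely efficient algorithms can approach the optimum of the beam scheduling problem of Nalavade, Tomar and Kasbekar. A base station keeps one queue per user, arrivals and channels are independent Bernoulli processes, and each user can receive at most one of $B$ beams per slot. The holding cost of user $i$ is the convex function $q_i(x-1)^+$ of its queue length $x$. We prove that, for every fixed $B\ge4$ and $\varepsilon\in(0,1)$, it is EXP-hard to approximate the minimum long-run average cost within a factor of $2^{N^{1-\varepsilon}}$, where $N$ is the length of the binary description of a stabilizable instance. Hence, unconditionally, no polynomial-time algorithm attains this factor. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, scheduling policies with polynomial description length and memory cannot guarantee it either, however much offline computation is used to find them. The factor is nearly the best possible, since a random policy that ignores the queue lengths is always within $2^{O(N)}$ of the optimum. Our hard instances have exponentially spread parameters and a total load exponentially close to $B$.
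\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{illimeter} wave (mmWave) systems overcome severe path loss by transmitting over narrow beams \cite{rappaport}. Each beam occupies a radio frequency chain, and a mmWave base station (mBS) usually has far fewer chains than users. It must therefore decide, slot by slot, whose queues to serve. This decision is called \emph{beam scheduling}.

Nalavade, Tomar and Kasbekar \cite{ntk} modeled beam scheduling with Bernoulli arrivals, Bernoulli channels and arbitrary convex non-decreasing holding costs. They observed that the model is a restless multi-armed bandit (RMAB), pointed to the hardness of general RMAB problems \cite{pt}, and proposed a policy based on the Whittle index \cite{whittle}, which they evaluated by simulation. Their work leaves open whether this policy, or any other efficient one, is guaranteed to be close to optimal. The general hardness theorem does not settle the question. It uses arms with freely designed transitions, whereas each arm here is a birth--death queue with a convex cost.

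This paper shows that essentially no such guarantee is possible with four or more beams. We use the cost $q_i(x-1)^+$, which charges for every packet waiting behind the head of its queue. Let $N$ be the number of bits that describe an instance. For fixed $B\ge4$ and $\varepsilon\in(0,1)$, we prove the following.
\begin{itemize}
\item Approximating the optimal average cost within a factor of $2^{N^{1-\varepsilon}}$ is hard for EXP, the class of problems solvable in exponential time. It is therefore impossible in polynomial time (Theorem \ref{thm:main}).
\item Unless $\mathrm{PSPACE}=\mathrm{EXP}$, there are instances on which every policy with a polynomial-size program and polynomial memory misses the optimum by more than this factor (Theorem \ref{thm:policy}). This covers index rules and trained neural networks that run in polynomial space.
\item A static random policy is within a factor of $2^{O(N)}$ of the optimum on every instance (Theorem \ref{thm:static}).
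\end{itemize}
These are worst-case results. The hard instances have exponentially spread parameters and are exponentially close to full load.

The large gap comes from the rule that a user can take only one beam. We introduce three users whose packets cost almost nothing to hold, but who need almost all of the spare capacity. Because they cannot pool beams, keeping them stable places three separate budgets on the remaining users. We show that it is EXP-hard to decide whether the remaining users can meet these budgets while keeping their queues short. If they cannot, their packets must wait for a much rarer kind of slot. The rarity of these slots is a free parameter, so an exponentially small shortfall in a budget becomes an exponentially large increase in cost.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} states the problem. Section \ref{sec:ret} encodes a computation in an auxiliary problem, which Section \ref{sec:net} turns into a network. Sections \ref{sec:low} and \ref{sec:up} bound the cost of this network from below and above. Section \ref{sec:hard} proves the hardness theorem, Section \ref{sec:pol} derives its consequences for policies, and Section \ref{sec:end} concludes.

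\section{Related Work}\label{sec:related}
We begin with positive results on scheduling parallel queues. In \cite{bvw}, the $c\mu$ rule was shown to be optimal for one server and linear costs. In \cite{vm,ms}, generalized $c\mu$ rules were shown to be asymptotically optimal for suitable convex costs in the heavy-traffic limit of a fixed system. In \cite{agno}, a Whittle index was derived for a multiclass queue with convex costs. Index policies were shown to be asymptotically optimal with many users, under additional conditions, in \cite{ww,kal}. In \cite{gms}, constant-factor approximations were obtained for special classes of RMAB problems. A survey is given in \cite{nm}. None of these results gives a guarantee that holds uniformly over the model of \cite{ntk}.

The closest negative result is \cite{pt}, where the optimal control of closed multiclass queueing networks was shown to be EXP-complete and the general RMAB problem was shown to be PSPACE-hard. The latter problem is also hard to approximate; see \cite{gms}, and \cite{wh} for a cost-minimization variant. These reductions store information in the routing of a network or in the transitions of the arms. In \cite{mpuz}, computing the exact optimum for stochastic jobs on parallel machines was shown to be \#P-hard. In \cite{aakmr}, Arthur--Merlin games were used to show, under a complexity assumption, that factored Markov decision processes need not have succinct near-optimal policies. Our Theorem \ref{thm:policy} is a result of that kind. We know of no earlier inapproximability result for queues with independent arrivals, geometric service and convex costs that interact only by sharing identical servers.

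Our proof borrows several ideas. Lemma \ref{lem:game} is a scaled-up form of the theorem of Goldwasser, Kalai and Rothblum \cite{gkr} that polynomial-time computations have public-coin proofs with logarithmic-space verifiers. We include a short proof, based on the sum-check protocol \cite{lfkn}. Lemma \ref{lem:digits} uses the classical digit encoding for subset sum \cite{karp}. Simulating a computation by small changes to a set is familiar from reconfiguration problems \cite{cdehw}. The core of our network resembles the finite-source queue of \cite{cv}, and our queue-length bounds use standard quadratic drift arguments \cite{neely}.

\section{System Model And Problem Formulation}\label{sec:model}
An mBS serves $K$ users with $B<K$ beams. As in \cite{ntk}, the queue length of user $i$ evolves over slots $n=0,1,\ldots$ according to
\begin{equation}\label{eq:dyn}
X^i_{n+1}=(X^i_n-S^i_nU^i_n)^++A^i_n .
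\end{equation}
The arrivals $A^i_n$ and channel states $S^i_n$ are independent Bernoulli variables with means $a_i\in(0,1)$ and $d_i\in(0,1]$. A policy chooses $U_n\in\{0,1\}^K$ with $\sum_iU^i_n\le B$. It may use the past and private randomness, but it does not see $S_n$ or $A_n$. The cost of a slot is
\begin{equation*}
H(X_n)=\sum_{i=1}^K q_i\,(X^i_n-1)^+ ,\qquad q_i>0 .
\end{equation*}
For a policy $\pi$ started with empty queues, let
\begin{equation*}
\eta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\E[H(X_n)],\qquad \eta^*=\inf_\pi\eta(\pi).
\end{equation*}
We call $a_i/d_i$ the \emph{load} of user $i$. An \emph{instance} is a list of rational parameters $(a_i,d_i,q_i)$, written in binary, in which every load is less than $1$ and the total load is less than $B$. Its size $N$ is its length in bits. The proof of Theorem \ref{thm:static} shows that $0<\eta^*<\infty$. We write $|X|=\sum_iX^i$.

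\begin{remark}
In \cite{ntk}, exactly $B$ beams are assigned, and a beam to user $i$ costs $P_i$. Neither feature affects our hardness results. A policy that uses fewer beams can assign the others arbitrarily, while basing its decisions on the queue lengths it would otherwise have had; this can only shorten the queues. Taking every $P_i=1$ adds at most $B$ to the cost, which can be absorbed in the number $\Theta$ used below.
\end{remark}

\section{An Auxiliary Retention Problem}\label{sec:ret}
Fix $B\ge4$, a language $\cL\in\mathrm{EXP}$ and an input word $\omega$. Our reduction is guided by the following problem. Items arrive repeatedly at random times. A controller holds at most one copy of each item and may discard items at will, and at rate $r$ it loses everything that it holds. In this section, we design a cost on the set of held items whose optimal average reveals whether $\omega\in\cL$.

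\begin{lemma}\label{lem:game}
From $\omega$ one can compute, in polynomial time, integers $m\ge2$ (in unary) and $T_0$ (in binary), together with circuits that describe a one-player game of the following form. Its configurations are words $y\in\{0,1\}^m$, any two of which differ in at least two positions. Each contains a counter $t(y)\in\{0,\ldots,T_0\}$. Play starts at a configuration $y_0$ with $t(y_0)=0$. While $t(y)<T_0$, a fair bit $b$ is drawn, the player chooses a bit $\alpha$, and $y$ is replaced by a configuration $\Gamma(y,b,\alpha)$ with counter $t(y)+1$. Configurations with counter $T_0$ are labeled won or lost. If $\val(y)$ is the largest probability of winning from $y$, then $\val(y_0)=1$ for $\omega\in\cL$ and $\val(y_0)\le1/4$ for $\omega\notin\cL$.
\end{lemma}
\begin{IEEEproof}
For some $e$ polynomial in $|\omega|$, a fixed cellular automaton on a cycle of $2^e$ cells decides whether $\omega\in\cL$ in $2^e$ steps and leaves the answer in cell $0$. Embed its alphabet in a field $\mathbb F$ of characteristic $2$, and write its local rule as a polynomial $F$ of constant degree. Let $Q_t$ be the multilinear extension of row $t$ of the computation, viewed as a function on $\{0,1\}^e$. Let $\mathrm{eq}$ and $\mathrm{next}$ be the multilinear extensions of the equality and cyclic successor relations. These two polynomials and $Q_0$ can be evaluated in polynomial time, and
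\begin{equation*}
Q_t(p)=\sum_{p_1,p_2,p_3\in\{0,1\}^e}\mathrm{eq}(p,p_2)\,\mathrm{next}(p_1,p_2)\,\mathrm{next}(p_2,p_3)\,F\big(Q_{t-1}(p_1),Q_{t-1}(p_2),Q_{t-1}(p_3)\big).
\end{equation*}

A verifier stores a claimed value of $Q_t$ at one point, starting with the claim that the last row accepts. The sum-check protocol \cite{lfkn} reduces this to a claimed value of the summand at random points $p_1,p_2,p_3\in\mathbb F^e$. The prover then sends a polynomial of degree at most $2e$, said to be the restriction of $Q_{t-1}$ to the quadratic curve through these points. The verifier checks it against the claimed value of the summand. It keeps the value at a random point of the curve as its new claim and forgets the rest. The final claim, about $Q_0$, is checked directly.

An honest prover keeps a true claim true. In one stage, a false claim becomes true without a rejection with probability at most a constant times $e/|\mathbb F|$. A field whose elements have polynomial length therefore makes the error over all $2^e$ stages at most $1/4$. All coins are public. Let the player be the prover, exchange coins and messages one bit at a time, and pad the protocol to a fixed length. A configuration is the verifier's memory together with the round counter, with every bit written twice.
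\end{IEEEproof}

We now encode the game using $s=4m+13$ \emph{slow items}. There are two banks. Each has a data item for every pair of a position and a bit value, four items $\mathrm{flag}_{b\alpha}$, and two items $\mathrm{coin}_b$. The remaining slow item is called the \emph{ballast}.

A configuration $y$ uses bank $t(y)\bmod2$. Let $D(y)$ be the set of $m$ data items that spell $y$ in this bank. Let $C(y)$ consist of the four flags of the bank followed by $D(y)$, in a fixed order, and let $C_j(y)$ be the set of its first $j$ items. For $t(y)<T_0$, put
\begin{equation*}
C(y,b,\alpha,j)=D(y)\cup\{\mathrm{coin}_b,\mathrm{flag}_{b\alpha}\}\cup C_j\big(\Gamma(y,b,\alpha)\big),
\end{equation*}
where the displayed coin and flag come from the bank of $y$. Let $R=T_0(m+5)+m+4$. The \emph{legal sets}, with their ranks and values, are as follows, where $0\le j\le m+3$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
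\begin{tabular}{|c|c|c|}
\hline
Legal set $Z$ & $\rk(Z)$ & $\val(Z)$\\ \hline
$C_j(y_0)$ & $R-j$ & $\val(y_0)$\\
$C(y)$ & $(T_0-t(y))(m+5)$ & $\val(y)$\\
$C(y,b,\alpha,j)$ & $\rk(C(y))-1-j$ & $\max_{\alpha'}\val(\Gamma(y,b,\alpha'))$\\ \hline
\end{tabular}
\end{center}
In particular, the empty set is legal and has rank $R$. A legal set of the second or third kind contains exactly one complete data word, namely $D(y)$. We call $y$ its \emph{base}.

Each legal set $Z$ has $\nu(Z)\in\{0,1,2\}$ \emph{forward items}. A set of rank $0$ has none. The forward items of any other set $C(y)$ are the two coins of its bank, and $\mathrm{coin}_b$ leads to the successor $C(y,b,\alpha,0)$, for either choice of $\alpha$. For a set of the first or third kind, the only forward item is the next item of the list being written. It increases $j$ by one or, if $j=m+3$, leads to the completed set $C(y_0)$ or $C(\Gamma(y,b,\alpha))$. A successor $Z_k$ reached by the forward item $k$ is contained in $Z\cup\{k\}$ and has rank $\rk(Z)-1$. By the definition of $\val$,
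\begin{equation}\label{eq:super}
\sum_{k\text{ forward}}\big[\val(Z_k)-\val(Z)\big]\le0 .
\end{equation}

Let $r=1/(4R)$ and $M=(s+1)(R+1)$. The cost of a set $Z$ of slow items ignores the ballast, and is given by
\begin{equation*}
f(Z)=\begin{cases}
0, & \text{if $Z=C(y)$ for a won configuration $y$},\\
\nu(Z)+r\,(\rk(Z)+1), & \text{if $Z$ is any other legal set},\\
M, & \text{otherwise}.
\end{cases}
\end{equation*}
Note that $0\le f\le M$, and that $f/r$ is an integer computable in polynomial time.

\begin{lemma}\label{lem:sub}
If $\omega\notin\cL$, then there is a function $\phi$ on sets of slow items that is non-increasing under inclusion, satisfies $\phi(\emptyset)=0$ and $\phi\ge-(R+1)$, and obeys
\begin{equation}\label{eq:sub}
f(Z)+\sum_{k\text{ slow}}\big[\phi(Z\cup\{k\})-\phi(Z)\big]-r\phi(Z)\ \ge\ r\,(R+\tfrac34)\qquad\text{for all }Z .
\end{equation}
\end{lemma}
\begin{IEEEproof}
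Let $Z$ be legal, let $k$ be a slow item, and let $Z'\subseteq Z\cup\{k\}$ be legal with $\rk(Z')\le\rk(Z)$. We claim that either $Z'$ has the same rank and value as $Z$, or $k$ is forward and $Z'$ is a corresponding successor.

Suppose first that $Z'$ has no base. By the rank condition, both sets are of the first kind, and the claim is clear. Suppose next that $Z'$ has a base in a bank where $Z$ has no complete word. Then $j=m+3$ and $k$ completes a word. Since configurations differ in at least two positions, this is the word that was being written. The set $Z\cup\{k\}$ has no coin of that bank, so $Z'$ is the successor of $Z$.

In the remaining case, the bases of $Z$ and $Z'$ lie in the same bank and differ in at most one position. So they are the same configuration $y$. If $Z=C(y)\ne Z'$, then $k$ must be a coin, and $Z'$ is a successor because it has no item of the other bank. If $Z=C(y,b,\alpha,j)$, then $Z'=C(y,b',\alpha',j')$ with $j'\ge j$. Changing $b$ requires both a new coin and a new flag, so $b'=b$. If $j'=j$, the ranks and values agree. If $j'>j$, counting items gives $Z'=Z\cup\{k\}$, so $Z'$ is the successor. This proves the claim.

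Put $\psi=\rk-\val$, and define
\begin{equation*}
\phi(Z)=\min\{\psi(Z'):Z'\subseteq Z\text{ legal}\}-\psi(\emptyset).
\end{equation*}
This function ignores the ballast, and it has the stated monotonicity and bounds. If $Z$ is illegal after the ballast is removed, then the left side of \eqref{eq:sub} is at least $M-s(R+1)=R+1$.

Now let $Z$ be legal. As $0\le\val\le1$, a legal set of strictly higher rank never has a smaller $\psi$. The claim therefore shows that $\phi(Z)=\psi(Z)-\psi(\emptyset)$ and that only forward items change $\phi$. A forward item $k$ changes it by $-1-\val(Z_k)+\val(Z)$. By \eqref{eq:super}, the sum in \eqref{eq:sub} is at least $-\nu(Z)$. The left side of \eqref{eq:sub} is thus at least
\begin{equation*}
f(Z)-\nu(Z)+r\big[R-\val(y_0)-\rk(Z)+\val(Z)\big]\ \ge\ r\,[R+1-\val(y_0)] .
\end{equation*}
The result follows from $\val(y_0)\le1/4$.
\end{IEEEproof}

The next lemma adds \emph{fast items}, which evaluate $f$. We write $I$ for the total number of items and identify sets of items with vectors $x\in\{0,1\}^I$. The functions $f$ and $\phi$ are applied to the slow part of $x$.

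\begin{lemma}\label{lem:digits}
One can compute in polynomial time a set of fast items, positive integers $\theta$ and $w_k$, and rationals $h_k\ge0$, with the following properties. Every set $Z$ of slow items has exactly one extension $\hat x(Z)\in\{0,1\}^I$ with $w\cdot\hat x(Z)=\theta$, and $h\cdot\hat x(Z)=f(Z)/(2M)$. The weight $w_*$ of the ballast is at least nine times the total weight of the other slow items. Moreover,
\begin{equation}\label{eq:square}
\tfrac12(w\cdot x-\theta)^2+h\cdot x\ \ge\ f(x)/(2M)\qquad\text{for all }x\in\{0,1\}^I .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each slow item $k$, add a fast item $k'$ and the equation $x^k+x^{k'}=1$. Take a NAND circuit that computes the binary digits of $f/r$ from the bits $x^{k'}$. For each gate $g$ with inputs $p$ and $p'$, add fast items $g$ and $g'$ and the equation $x^p+x^{p'}+2x^g+x^{g'}=3$. This equation forces $x^g$ to be the output of the gate and determines $x^{g'}$.

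List the $s$ equations of the slow items first, ending with that of the ballast. Multiply equation number $l$ by $10^l$ and add the results, obtaining $w\cdot x=\theta$. Every left side lies between $0$ and $5$, so there are no carries, and this single equation is equivalent to the system. Give the gate that outputs digit $l$ the coefficient $2^lr/(2M)$ in $h$. Finally, if $w\cdot x\ne\theta$, then the left side of \eqref{eq:square} is at least $1/2$, and the right side is at most $1/2$.
\end{IEEEproof}

\section{Construction of the Network}\label{sec:net}
The network depends on two small parameters, $\zeta$ and $\sigma$. From here to the end of Section \ref{sec:hard}, $O(\cdot)$ hides a factor of at most $2^{\mathrm{poly}(|\omega|)}$ that does not depend on $\zeta$, $\sigma$, the policy or the horizon. We fix $\zeta=2^{-\mathrm{poly}(|\omega|)}$ small enough for the finitely many comparisons made below. The notation $\Oz(\cdot)$ may also hide a fixed power of $1/\zeta$, so its factor is again at most $2^{\mathrm{poly}(|\omega|)}$. We take $\sigma$ small compared with all of these quantities, and choose its value in Section \ref{sec:hard}.

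For each item $k$, and for $x\in\{0,1\}^I$, define
\begin{equation*}
\xi_k=\zeta w_k+\tfrac12\zeta^2w_k^2,\qquad c_k=\zeta(1-\zeta\theta)w_k+\zeta^2h_k,\qquad \Pi(x)=\prod_k(1+\xi_k)^{-x^k}.
\end{equation*}
Also let $\Pi^*=1-\zeta\theta+\frac12\zeta^2\theta^2$ and $c^*=\zeta(1-\zeta\theta)\theta$. Since $\Pi(x)=\exp(-\zeta\,w\cdot x)+O(\zeta^3)$, a second-order expansion and Lemma \ref{lem:digits} give
\begin{align}
\Pi(x)+c\cdot x&=\Pi^*+c^*+\zeta^2\big[\tfrac12(w\cdot x-\theta)^2+h\cdot x\big]+O(\zeta^3)\ \ge\ \Pi^*+c^*+\frac{\zeta^2f(x)}{2M}-O(\zeta^3),\label{eq:any}\\
\Pi(\hat x(Z))&=\Pi^*+O(\zeta^3),\qquad c\cdot\hat x(Z)=c^*+\frac{\zeta^2f(Z)}{2M}.\label{eq:cons}
\end{align}
Put $v=r(R+\frac12)/(2M)$ and $\gamma=r/(8M)$. The three \emph{budgets} are
\begin{equation*}
\beta_0=\tfrac12\zeta w_*,\qquad \beta_1=c^*+\zeta^2v-\beta_0,\qquad \beta_2=\Pi^*+\tfrac12\gamma\zeta^2,
\end{equation*}
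and we write $\beta=\beta_0+\beta_1+\beta_2$.

The \emph{core} of the network has one user for each item and one more user, numbered $0$ and called the \emph{anchor}. Let $\cG_0$ be the set of slow items, $\cG_1$ the set of fast items, and $\cG_2=\{0\}$. Define
\begin{equation*}
\lambda_0=\zeta^{-5},\quad\mu_0=r,\qquad\quad\lambda_k=\zeta^{-2j}\frac{c_k}{\xi_k},\quad\mu_k=\frac{\zeta^{-5}}{\xi_k}\qquad(k\in\cG_j,\ j=0,1).
\end{equation*}
Thus $\lambda_k=\zeta^{-2j}(1+O(\zeta))$. The full list of users is as follows:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
User & $a_i$ & $d_i$ & $q_i$\\ \hline
core user $i\in\cG_j$, $j=0,1,2$ & $\sigma^7\lambda_i$ & $\sigma^4\mu_i$ & $\sigma^{j-3}$\\
three \emph{pacers} & $1-\sigma$ & $1$ & $\sigma^{-4}$\\
\emph{bulk} user $l=1,2,3$ & $\rho_l$ & $1$ & $\sigma^{31}$\\
$B-4$ \emph{fillers} & $1-\sigma^4$ & $1$ & $1$\\ \hline
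\end{tabular}
\end{center}
Let $\kappa=\sigma^3\zeta^5$, so that an item $k\in\cG_j$ has load $\kappa\zeta^{-2j}c_k$. Let $p_j=\binom3j\sigma^j(1-\sigma)^{3-j}$. We set
\begin{equation*}
\rho_1=1-\kappa\beta_0,\qquad\rho_2=1-p_0-\kappa\zeta^{-2}\beta_1,
\end{equation*}
and choose $\rho_3$ so that the users other than the fillers have total load $4-\kappa r\beta_2$. Then $\rho_3=3\sigma^2+\Oz(\sigma^3)$, and for small $\sigma$ the table defines a valid instance.

We record three elementary facts about this network. First, define the \emph{type} $J_n$ of slot $n$ as the number of pacers that had no arrival in slot $n-1$. Then $\Pr(J_n=j)=p_j$. Under every policy, $J_n$ is independent of the core queue lengths at the start of slot $n$. If the fillers and the fresh packets of the pacers are served, then $J_n+1$ beams remain. We let $W_n=1$ if slot $n$ has type $3$ and no non-empty core user is served in it, and $W_n=0$ otherwise. There are only three bulk users, so such a slot normally wastes a beam.

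Second, say that user $i$ has an \emph{excess} if $X^i_n\ge2$. By \eqref{eq:dyn},
\begin{equation}\label{eq:excess}
(X^i_{n+1}-1)^+=(X^i_n-1)^+-S^i_nU^i_n\ind{X^i_n\ge2}+A^i_n\ind{X^i_n-S^i_nU^i_n\ge1}.
\end{equation}

Third, let $z_n=\min(X^0_n,1)$, and let $x^k_n=\min(X^k_n,1)$ for each item $k$. We call a probability or an expected change per slot, divided by $\sigma^7$, a \emph{rate}. Each arrival or departure in the core has probability $\Oz(\sigma^4)$. Simultaneous events thus have probability $\Oz(\sigma^8)$, and they alter the rate of change of any quantity with increments $\Oz(1)$ by only $\Oz(\sigma)$. In particular, if $V(z,x)=\Oz(1)$, then
\begin{equation}\label{eq:gen}
\sigma^{-7}\,\E\big[V(z_{n+1},x_{n+1})-V(z_n,x_n)\,\big|\,X_n,U_n\big]=\cA V+\sigma^{-3}\sum_{i\text{ core}}U^i_n\ind{X^i_n=1}\,\cD_iV+\Oz(\sigma).
\end{equation}
Here $\cA V$ is the sum, over empty core users $i$, of $\lambda_i$ times the change in $V$ when $i$ becomes non-empty. Similarly, $\cD_iV$ is $\mu_i$ times the change in $V$ when $i$ becomes empty.

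The link with Section \ref{sec:ret} is as follows. The anchor absorbs the slots of type $3$ until it empties, which happens at rate $r$. The held items then take its place, and $\Pi(x)$ is approximately the probability that they run out before the anchor refills. So holding items reduces waste. On the other hand, a new arrival of a held item creates an excess. To keep its cost low, an excess in $\cG_j$ must be served in slots of type at most $j$, at the expense of the bulk users. The term $c\cdot x$ measures this expense.

\section{Lower Bound on the Average Cost}\label{sec:low}
In this section, the policy, the initial state and the horizon $T$ are arbitrary. For a process $Y_n$, write $\av Y=T^{-1}\sum_{n=1}^T\E[Y_n]$. Define
\begin{equation}\label{eq:E}
\cE=1+\av{H(X)}+\frac{\E\big[1+|X_1|+|X_{T+1}|\big]}{\sigma^8\,T},
\end{equation}
and let $\bar c_j=\sum_{k\in\cG_j}c_k\av{x^k}$ for $j=0,1$. We first show that a policy with a moderate cost must nearly respect the budgets.

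\begin{lemma}\label{lem:count}
We have $\bar c_0+\bar c_1+\av W/(\kappa r)\le\beta+\Oz(\sigma\cE)$.
\end{lemma}
\begin{IEEEproof}
In this proof, $\simeq$ and $\lesssim$ allow an error of $\Oz(\sigma^4\cE)$. Averaging \eqref{eq:dyn} and \eqref{eq:excess} and dividing by $d_i$ gives
\begin{equation}\label{eq:flow}
\av{U^i\ind{X^i\ge1}}\simeq\frac{a_i}{d_i}\quad\text{for all users }i,\qquad\av{U^k\ind{X^k\ge2}}\simeq\frac{a_k}{d_k}\av{x^k}\quad\text{for all items }k.
\end{equation}

Let $Y_n$ be the number of fillers without a beam in slot $n$, plus the number of pairs of a pacer $i$ and a slot $n'\in\{n-1,n\}$ with $X^i_{n'}>U^i_{n'}$. Such a pacer has an excess in slot $n'+1$ with probability at least $1-\sigma$, and its weight is $\sigma^{-4}$. Together with \eqref{eq:flow} for the fillers, this gives $\av Y\simeq0$.

At most $J_n+1+Y_n$ beams go to core and bulk users in slot $n$. Each bulk user takes at most one beam, so for $j=0,1$,
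\begin{equation*}
\sum_{l\le j+1}U_n^{\mathrm{bulk}\,l}+\ind{J_n\le j}\sum_{i\text{ core}}U^i_n\ \le\ \min(j,J_n)+1+Y_n .
\end{equation*}
Let $u_j=\av{\ind{J=j}\sum_{i\text{ core}}U^i}$. Averaging the last inequality, and using \eqref{eq:flow} and the values of $\rho_1$ and $\rho_2$, we get
\begin{equation}\label{eq:u}
u_0\lesssim\kappa\beta_0,\qquad u_0+u_1\lesssim\kappa(\beta_0+\zeta^{-2}\beta_1).
\end{equation}
For an item $k\in\cG_j$, the independence of the type gives
\begin{equation*}
\av{\ind{J>j}\ind{X^k\ge2}}\le3\sigma^{j+1}\cdot\sigma^{3-j}\av{H(X)}\simeq0 .
\end{equation*}
So almost all transmissions to $k$ while it has an excess take place in slots of type at most $j$. By \eqref{eq:flow}, it follows that $\kappa\bar c_0\lesssim u_0$ and $\kappa(\bar c_0+\zeta^{-2}\bar c_1)\lesssim u_0+u_1$. Combine these with \eqref{eq:u}, and add the two resulting inequalities with weights $1-\zeta^2$ and $\zeta^2$. This gives $\kappa(\bar c_0+\bar c_1)\lesssim\kappa(\beta_0+\beta_1)$.

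Finally, at most $4-W_n+Y_n$ non-empty users other than fillers are served in slot $n$. Indeed, when $W_n=1$, they can only be the three bulk users and pacers that kept a packet from the previous slot. By \eqref{eq:flow} and the choice of $\rho_3$, we get $\av W\lesssim\kappa r\beta_2$. Divide the two bounds by $\kappa$ and $\kappa r$, respectively, and add them.
\end{IEEEproof}

\begin{lemma}\label{lem:pot}
If $\omega\notin\cL$, then $\bar c_0+\bar c_1+\av W/(\kappa r)\ge\beta+\frac14\gamma\zeta^2-\Oz(\sigma\cE)$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(x)=\zeta^2\phi(x)/(2M)$, with $\phi$ as in Lemma \ref{lem:sub}. Then $-\zeta^2/2\le\Phi\le0$. Define
\begin{gather*}
V(1,x)=\Phi(x)-\zeta^5|x|,\qquad V(0,x)=\Pi(x)/r-\zeta^3(1+w\cdot x),\\
G(z,x)=\beta+\tfrac14\gamma\zeta^2-c\cdot x-\cA V(z,x).
\end{gather*}
We claim that, in every state $(z,x)$,
\begin{equation}\label{eq:claim}
G\le\frac1{r\zeta^5},\qquad\text{and}\qquad\cD_iV\ge\max(G,0)\ \text{ for every non-empty core user }i .
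\end{equation}

Let $z=1$. Then $\cA V=\frac{\zeta^2}{2M}\sum_{k\in\cG_0}[\phi(x\cup\{k\})-\phi(x)]+O(\zeta^3)$. Also, $\beta=\Pi^*+c^*+\zeta^2(v+\frac12\gamma)$ and $r(R+\frac34)/(2M)=v+\gamma$. So \eqref{eq:sub} and \eqref{eq:any} give
\begin{equation*}
G\le\Pi(x)-r\Phi(x)-\tfrac14\gamma\zeta^2+O(\zeta^3).
\end{equation*}
For the anchor, $\cD_0V=\Pi(x)-r\Phi(x)+O(\zeta^3)$, which is positive and at least $G$. Moreover, $G\le2$. For a non-empty item $k$, the monotonicity of $\phi$ gives $\cD_kV\ge1/\xi_k\ge2$. This proves \eqref{eq:claim} for $z=1$.

Let $z=0$. An item arrives at rate $O(\zeta^{-2})$ and changes $V$ by $O(\zeta)$, while the anchor arrives at rate $\zeta^{-5}$. Hence
\begin{equation*}
G\le\zeta^{-5}\big[\Pi(x)/r-\Phi(x)\big]-\zeta^{-2}+O(\zeta^{-1})\le\zeta^{-5}\big[\Pi(x)/r-\Phi(x)\big].
\end{equation*}
The bracket equals $1/r$ when $x=0$. It is smaller when $x\ne0$, because then $\Pi(x)\le1-\zeta/2$. Removing item $k$ multiplies $\Pi$ by $1+\xi_k$, so
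\begin{equation*}
\cD_kV=\zeta^{-5}\big[\Pi(x)/r+\zeta^3w_k/\xi_k\big]\ge\zeta^{-5}\big[\Pi(x)/r+\zeta^2/2\big]\ge\max(G,0).
\end{equation*}
This completes the proof of \eqref{eq:claim}.

In a slot of type $3$, either $W_n=1$ or some non-empty core user is served. So \eqref{eq:claim} implies that, in every slot,
\begin{equation*}
\sum_{i\text{ core}}U^i_n\ind{X^i_n=1}\,\cD_iV+\frac{W_n}{r\zeta^5}\ \ge\ G\cdot\ind{J_n=3}\,\ind{\text{no core user has an excess}} .
\end{equation*}
Multiply by $\sigma^{-3}$ and average. By \eqref{eq:gen} and telescoping, the left side becomes $-\av{\cA V}+\av W/(\kappa r)+\Oz(\sigma\cE)$. Every core user has $q_i\ge1/\sigma$, so the core has an excess in an expected fraction at most $\sigma\cE$ of the slots. By the independence of the type, the right side becomes $\av G+\Oz(\sigma\cE)$. Substituting the definition of $G$ gives the result.
\end{IEEEproof}

\section{Upper Bound on the Average Cost}\label{sec:up}
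In this section, $\omega\in\cL$. The player in Lemma \ref{lem:game} then has a strategy that wins for every sequence of coins. We use it to construct a policy with a low cost.

The policy has a parameter $\chi\in\{0,1\}$. It remembers a \emph{target} $Z_n$, which is a legal set, possibly together with the ballast. The target is empty whenever the anchor is empty. While the anchor remains non-empty, an arrival of a forward item moves the target to a successor, with $\alpha$ chosen by the winning strategy. (If both coins arrive together, we use $\mathrm{coin}_0$.) During the same periods, an arrival of the ballast adds it to the target if $\chi=1$, and it then stays until the anchor empties. When the anchor is non-empty, we call an item \emph{surplus} if it is non-empty but not in $\hat x(Z_n)$, and \emph{missing} if it is empty but in $\hat x(Z_n)$.

Every filler and every non-empty pacer receives a beam, so these users incur no cost. In a slot of type $j$, bulk users $1,\ldots,j$ also receive beams. (The type of slot $0$ is drawn privately.) One beam is left, and it is assigned as follows, with ties broken in a fixed order:
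\begin{itemize}
\item type $0$: to a slow item with an excess;
\item type $1$: to a fast item with an excess;
\item type $2$: to the anchor if it has an excess, and otherwise to a surplus item;
\item type $3$: to the anchor if it is non-empty, and otherwise to a non-empty item.
\end{itemize}
If no such user exists in a slot of type $j\le2$, the beam goes to bulk user $j+1$. A slow item joins the target only when it arrives, and its last packet is not served while it is in the target. So slow items are never missing.

The core queues and the target form a Markov chain, which regenerates in every slot in which the core is empty. Let $\tau$ be the length of a regeneration cycle. In this section, $\av\cdot$ and $\bar c_j$ refer to long-run averages.

\begin{lemma}\label{lem:cycle}
For either value of $\chi$, the cycle length $\tau$ has finite moments of all orders, and $\E[\tau^2]=O(\sigma^{-28})$. Also, $\av{\sum_{i\in\cG_j}(X^i-1)^+}=\Oz(\sigma^{3-j})$ for $j=0,1,2$. In particular, the average cost of the core is $\Oz(1)$.
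\end{lemma}
\begin{IEEEproof}
Let $\Psi=\zeta^6\sum_{i\text{ core}}(X^i-1)^++(I+1)z+(1-z)|x|$. Departures never increase $\Psi$. If the core has an excess, then serving it lowers $\Psi$ at rate at least $\zeta^6r/\sigma$, while arrivals raise $\Psi$ at rate $\Oz(1)$. If there is no excess and $z=1$, then $\Psi$ changes at rate at most $-r+O(\zeta)$. If there is no excess, $z=0$ and $x\ne0$, then the rate is at most $-\zeta^{-5}/\max_k\xi_k+O(\zeta^{-5})\le-1$.

So $\Psi$ has drift at most $-\sigma^7r/2$ per slot while the core is non-empty. It is non-negative and has increments $O(1)$. Azuma's inequality gives $\Pr(\tau>n)\le O(1)\exp(-n\sigma^{14}/O(1))$, which proves the statements about $\tau$.

Let $Q=\sum_{i\in\cG_j}(X^i-1)^+$. Its next value is at most $Q-S+A$, where $A$ counts the arrivals to $\cG_j$, and $S$ indicates a successful service of an excess of $\cG_j$ in a slot of type $j$. We have $\bar a:=\E[A]=\Oz(\sigma^7)$ and $\av S\le\bar a$. When $Q\ge1$, the conditional mean of $S$ is at least $\bar s:=p_j\sigma^4r$. The average drift of $Q^2$ is zero, so $2(\bar s-\bar a)\av Q\le\av{A^2}+\av S\le3\bar a$. Hence $\av Q=\Oz(\sigma^{3-j})$.
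\end{IEEEproof}

\begin{lemma}\label{lem:budget}
If $\chi$ is drawn independently at the start of each cycle, from a suitable fixed distribution, then
\begin{equation*}
\bar c_0\le\beta_0-\tfrac14\gamma\zeta^2,\qquad\bar c_1\le\beta_1-\tfrac14\gamma\zeta^2,\qquad\av W/(\kappa r)\le\beta_2-\tfrac14\gamma\zeta^2 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
First fix $\chi$. We repeatedly use the fact that a bounded function of the chain has average rate of change zero. By Lemma \ref{lem:cycle}, the core has an excess for a fraction $\Oz(\sigma)$ of the time.

The anchor empties at rate at most $r$ and refills at rate $\zeta^{-5}$, so $\av{1-z}\le r\zeta^5$. The number of surplus items increases at rate $\Oz(1)$. When it is positive and the core has no excess, slots of type $2$ lower it at rate at least $1/\sigma$. So surplus items exist for a fraction $\Oz(\sigma)$ of the time. Next, consider the number of missing items, defined to be $I$ when the anchor is empty. It increases only when the target moves or the anchor empties, which happens at rate $O(1)$. A missing item is fast, and arrives at rate at least $\zeta^{-2}/2$. So missing items exist for a fraction $O(\zeta^2)$ of the time. Altogether,
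\begin{equation}\label{eq:track}
\av{\ind{x\ne\hat x(Z)}}=O(\zeta^2).
\end{equation}

When the anchor has exactly one packet, the rank of the target changes at rate $-\nu(Z)+r(R-\rk(Z))+O(\zeta)$. In the remaining fraction $O(\zeta^5)$ of the time, it changes at rate $O(1)$. Hence
\begin{equation*}
\av{\nu(Z)+r\rk(Z)}=rR+O(\zeta),
\end{equation*}
and in particular $\av{\nu(Z)}\le\frac14+O(\zeta)$. The target never encodes a lost configuration, so $f(Z)\le\nu(Z)+r\rk(Z)+r\nu(Z)$. It follows that $\av{f(Z)}/(2M)\le v-\gamma+O(\zeta)$. Both $c\cdot x$ and $1-\Pi(x)$ are always $O(\zeta)$. So \eqref{eq:cons} and \eqref{eq:track} give
\begin{equation}\label{eq:honest}
\bar c_0+\bar c_1\le\beta_0+\beta_1-\gamma\zeta^2+O(\zeta^3),\qquad\av{\Pi(x)}=\Pi^*+O(\zeta^3).
\end{equation}

Now apply \eqref{eq:gen} to $(1-z)\Pi(x)$. Item arrivals do not increase this function. Up to $\Oz(\sigma)$, its rate of change is at most $r\Pi(x)$ when $z=1$, and at most $-\zeta^{-5}$ when the core is empty. When $z=0$ and $x\ne0$, serving item $k$ contributes at most $\mu_k\xi_k\Pi(x)=\zeta^{-5}\Pi(x)$, and the arrival of the anchor cancels this. Since $\av W=\sigma^3\av{\ind{\text{the core is empty}}}$, we obtain
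\begin{equation}\label{eq:waste}
\av W/(\kappa r)\le\av{\Pi(x)}+\Oz(\sigma)\le\beta_2-\tfrac12\gamma\zeta^2+O(\zeta^3).
\end{equation}

It remains to divide the first bound in \eqref{eq:honest} between the slow and fast items. If $\chi=0$, then Lemma \ref{lem:digits} and \eqref{eq:track} give $\bar c_0\le\zeta w_*/9+O(\zeta^2)$. If $\chi=1$, then an absent ballast joins the target at rate $1+O(\zeta)$ while the anchor is non-empty, and it leaves at rate at most $r\le1/4$. So $\bar c_0\ge\frac34\zeta w_*-O(\zeta^2)$.

Now draw $\chi$ afresh in each cycle. By the renewal--reward theorem, all long-run averages become the same convex combination of their values for $\chi=0$ and $\chi=1$, and every combination is attainable. Choose the one with $\bar c_0=\beta_0-\frac12\gamma\zeta^2$. The bounds \eqref{eq:honest} and \eqref{eq:waste} are preserved, and the result follows.
\end{IEEEproof}

\begin{lemma}\label{lem:yes}
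If $\omega\in\cL$, then $\eta^*=\Oz(1)$.
\end{lemma}
\begin{IEEEproof}
Use the policy of Lemma \ref{lem:budget}. The bounds of Lemma \ref{lem:cycle} hold for this mixture, so only the cost of the bulk users remains to be bounded.

Define the \emph{margin} of a bulk user as the fraction of slots in which it receives a beam, minus its load. For $j=0,1$, let $u_j$ be the fraction of slots that have type $j$ and in which a core user is served. By \eqref{eq:excess}, $u_j\le\kappa\zeta^{-2j}\bar c_j$. The margins of bulk users $1$ and $2$ are $\kappa\beta_0-u_0$ and $\kappa\zeta^{-2}\beta_1-u_1$. Each of the four beams not reserved for fillers goes to a bulk user, goes to a non-empty pacer or core user, or is counted by $W_n$. The pacers and core users consume exactly their loads. So the three margins add up to $\kappa r\beta_2-\av W$.

Let $g=\kappa r\gamma\zeta^2/12$. By Lemma \ref{lem:budget}, the first two margins and the sum of all three are each at least $3g$. They are also $\Oz(\sigma^3)$. In slots of type $j=0,1$ in which the last beam goes to bulk user $j+1$, divert it with a fixed probability to bulk user $3$, who has no other beam in such a slot. Choose the two probabilities so that the first two margins equal $g$. The third margin is then at least $g$, and the core is unaffected.

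Fix a bulk user. Let $Q_l$ be its queue length at the start of cycle $l$, and let $S_l$ and $A_l$ be the numbers of beams and arrivals that it receives in this cycle. The triples $(\tau_l,S_l,A_l)$ are i.i.d., with $S_l,A_l\le\tau_l$ and $\E[S_l-A_l]\ge g\,\E[\tau]$. Since $Q_{l+1}\le(Q_l-S_l)^++A_l$,
\begin{equation*}
\E[Q_{l+1}^2]\le\E[Q_l^2]+2\E[\tau^2]-2g\,\E[\tau]\,\E[Q_l].
\end{equation*}
Summing gives $\E[\tau]\sum_{l<T}\E[Q_l]\le T\,\E[\tau^2]/g$. The first $T$ slots lie within the first $T$ cycles, and the queue lengths in cycle $l$ add up to at most $\tau_l(Q_l+\tau_l)$. So the average queue length is at most $(1+1/g)\E[\tau^2]=\Oz(\sigma^{-31})$. The weight of a bulk user is $\sigma^{31}$, and the result follows.
\end{IEEEproof}

\section{Hardness of Approximation}\label{sec:hard}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $B\ge4$ and $\varepsilon\in(0,1)$. Given a number $\Theta$ and an instance of size $N$ with $B$ beams and holding costs $q_i(x-1)^+$, it is EXP-hard, under polynomial-time many-one reductions, to distinguish between
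\begin{equation*}
\eta^*\le\Theta\qquad\text{and}\qquad\eta^*>2^{N^{1-\varepsilon}}\,\Theta .
\end{equation*}
Consequently, no polynomial-time algorithm always returns a number between $\eta^*$ and $2^{N^{1-\varepsilon}}\eta^*$.
\end{theorem}
\begin{IEEEproof}
By Lemmas \ref{lem:count}, \ref{lem:pot} and \ref{lem:yes}, there is a polynomial $p=p(|\omega|)\ge8$ such that, with $\Theta=2^p$ and any $\sigma\le1/\Theta$,
\begin{align}
\omega\in\cL\ &\Longrightarrow\ \eta^*\le\Theta,\notag\\
\omega\notin\cL\ &\Longrightarrow\ \cE\ge1/(\Theta\sigma)\ \text{ for every policy, initial state and horizon}.\label{eq:no}
\end{align}
Take $\sigma=2^{-\ell}$. The network has polynomially many users. The length of each parameter is at most a constant times $\ell$, plus a polynomial in $|\omega|$. Enlarging $p$, we may assume that $N\le p\ell$.

Now let $\ell=p^{\lceil2/\varepsilon\rceil}$, so that the instance can be computed in polynomial time. Then $N^{1-\varepsilon}\le p\,\ell^{1-\varepsilon}\le\ell/2$ and $\Theta\le2^{\ell/8}$. Hence
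\begin{equation}\label{eq:gap}
2^{N^{1-\varepsilon}}\Theta+4<1/(\Theta\sigma).
\end{equation}
Suppose that $\omega\notin\cL$, and let $\pi$ be a policy with $\eta(\pi)<\infty$. All weights $q_i$ are positive, so $\E[|X_{T+1}|]$ is bounded along some sequence $T\to\infty$. Along this sequence, \eqref{eq:E} and \eqref{eq:no} give $1+\eta(\pi)\ge1/(\Theta\sigma)$. By \eqref{eq:gap}, $\eta^*>2^{N^{1-\varepsilon}}\Theta$. This proves the hardness. The last statement follows because $\mathrm P\ne\mathrm{EXP}$, by the time hierarchy theorem \cite{hs}.
\end{IEEEproof}

\begin{remark}
Perfect channels are not essential: every $d_i=1$ may be replaced by $1-\sigma^8$. The lower bound persists, because a scheduler with a perfect channel can imitate a failure by withholding the beam. For the upper bound, put the failed packets of each pacer and filler in a retry queue. A filler retries whenever it has no fresh packet. A pacer retries with the beam of bulk user $1$, in randomly selected slots of type $1$ in which it has no fresh packet, of total frequency $g/6$. The second-moment calculation in Lemma \ref{lem:cycle} shows that the retry queues cost $\Oz(\sigma)$. Every bulk user retains a margin of at least $g/3$.
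\end{remark}

\section{Consequences for Scheduling Policies}\label{sec:pol}
Theorem \ref{thm:main} concerns the value $\eta^*$. A simple policy might conceivably perform well even though its cost is hard to compute. We now rule this out, unless $\mathrm{PSPACE}=\mathrm{EXP}$, and then show that the factor in our bounds is nearly tight.

\subsection{Policies with Polynomial Memory}
Let $P$ be a polynomial. Call a policy for an instance of size $N$ \emph{$P$-compact} if it is implemented by a randomized program with the following properties. The program has length at most $P(N)$ and carries at most $P(N)$ bits from one slot to the next. When it is given a vector of queue lengths that takes $N'$ bits to write, it assigns the beams using space at most $P(N+N')$ and time at most $2^{P(N+N')}$.

The program may depend on the instance in an arbitrary way, so the definition allows unlimited offline optimization or training. It includes every polynomial-space implementation of the Whittle index, Longest-Queue-First, Max-Weight and Weighted Fair Queuing policies compared in \cite{ntk}.

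\begin{theorem}\label{thm:policy}
Fix $B\ge4$, $\varepsilon\in(0,1)$ and a polynomial $P$. If every instance with $B$ beams and holding costs $q_i(x-1)^+$ has a $P$-compact policy $\pi$ with $\eta(\pi)\le2^{N^{1-\varepsilon}}\eta^*$, then $\mathrm{PSPACE}=\mathrm{EXP}$.
\end{theorem}
\begin{IEEEproof}
We decide $\cL$ in polynomial space. Construct the instance in the proof of Theorem \ref{thm:main}, and let $\bar\eta=\lceil2^{\ell/2}\rceil\Theta$. Then $\bar\eta\ge2^{N^{1-\varepsilon}}\Theta$ and, as in \eqref{eq:gap}, $\bar\eta+4<1/(\Theta\sigma)$. Let $T=\sigma^{-8}(1+2K+2\sigma^{-31}\bar\eta)$. A \emph{snapshot} consists of the queue lengths and the memory of a program. To each program and snapshot we attach the number \eqref{eq:E} for the run started from that snapshot.

Suppose that $\omega\in\cL$. Then some $P$-compact policy has cost at most $\bar\eta$. Run it from empty queues, and let $\cE_n$ be the number attached to its snapshot in slot $n$. Since $|X|\le K+\sigma^{-31}H(X)$, the upper long-run average of $\E[\cE_n]$ is at most $\bar\eta+2$. So some snapshot has $\cE\le\bar\eta+3$. By \eqref{eq:E}, this snapshot contains at most $B+T(\bar\eta+3)$ packets, and hence it has polynomial length. If $\omega\notin\cL$, then \eqref{eq:no} gives $\cE>\bar\eta+4$ for every program and snapshot.

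Enumerate all programs and snapshots of these lengths. Let a program assign no beams in any slot in which it exceeds its resources or returns an invalid answer. For each pair, $\cE$ is the mean of a non-negative random variable that is at most exponentially large and can be sampled in polynomial space, by simulating $T+1$ slots. Comparing this mean with $\bar\eta+3$ is therefore a problem in probabilistic polynomial space, which equals PSPACE \cite{bcp}. Accept if and only if some pair has $\cE\le\bar\eta+3$.
\end{IEEEproof}

\subsection{Random Scheduling}
In the next theorem, $O(\cdot)$ hides only an absolute constant.

\begin{theorem}\label{thm:static}
For every $B\ge1$ and every instance of size $N$ with holding costs $q_i(x-1)^+$, there is a policy that selects users independently of the queue lengths, with explicit probabilities, and has cost at most $2^{O(N)}\eta^*$.
\end{theorem}
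\begin{IEEEproof}
Let $\delta$ be the smaller of $\min_i(1-a_i/d_i)$ and $(B-\sum_ia_i/d_i)/K$. Then $\delta\ge2^{-O(N)}$. The numbers $a_i/d_i+\delta$ lie in $[0,1]$ and add up to at most $B$. So they are the inclusion probabilities of a random set of at most $B$ users. Draw such a set independently in every slot. By the quadratic drift bound used in Lemma \ref{lem:yes}, the average queue length of user $i$ is at most $1/(\delta d_i)$. The cost is therefore at most $2^{O(N)}$.

Under any policy, all users have arrivals in both slots $n$ and $n+1$ with probability $\prod_ia_i^2\ge2^{-2N}$. As $K>B$, some user then has an excess in slot $n+2$. Hence $\eta^*\ge2^{-2N}\min_iq_i\ge2^{-3N}$, and the result follows.
\end{IEEEproof}

\section{Conclusions And Future Work}\label{sec:end}
We showed that, with four or more beams and holding costs $q_i(x-1)^+$, the optimal average cost of beam scheduling is EXP-hard to approximate within a factor of $2^{N^{1-\varepsilon}}$. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, policies with polynomial description length and memory face the same barrier, while random scheduling attains $2^{O(N)}$. A useful guarantee for the Whittle index policy, or for any other such policy, must therefore assume more than convex costs and a stabilizable load.

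Our proof does not cover $B\le3$, polynomially bounded parameters, or a total load bounded away from $B$. It also relies on the first packet in a queue being free to hold, so it does not apply to the costs $q_ix^2$ used in the simulations of \cite{ntk}. These cases are natural directions for further study.

\end{document}
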